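# Clipped Policy-Space Regression with Monotone Sampled Updates and Optimal Tabular Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Cross-Entropy Policy Optimization (MCPO) trains a policy on clipped ratios to an unnormalized copy of the KL-regularized optimum. Its main theorem states that, for a tabular policy with exact expectations and unsaturated weights, some step size reduces one divergence from the optimum. We extend the tabular iteration to sampled groups and realizable log-linear policies. With deterministic rewards and one explicit step size, **no update lowers the RL objective, whichever responses are sampled**. In the tabular case no $f$-divergence from the optimum increases, and the step-size range is sharp. With a median normalizer, $n$ on-policy rollouts in groups as small as two give last-iterate total variation error $O(KC/n)$, for $K$ responses and coverage coefficient $C$. This rate is **minimax optimal** among learners that sample from the reference policy, and among on-policy methods with the same monotonicity. For log-linear policies, the iterates converge to the optimum almost surely, at an eventually geometric rate.

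## 1 Introduction

Reinforcement learning (RL) for language models updates a policy from a few sampled responses per prompt. One unlucky group can make the policy worse. Even exact policy gradients can make the best response exponentially unlikely while the reward rises (Huang et al., 2026).

MCPO (Anonymous, 2026) seeks stability by regressing directly toward the optimal policy. Theorem 2(1) of that paper proves one-step progress in $\mathbb D_{\rm KL}(\pi^*\|\pi)$, under four restrictions. The update uses every response, the policy is tabular, the weights must not all be clipped at one boundary, and the step size depends on the current policy. No rate is given. Can a clipped update be monotone on every sampled group and still converge at the best possible rate?

We show that it can. Our method, **Group-MCPO**, makes the smallest change in cross-entropy that carries out the MCPO step inside the sampled group. For a tabular policy and a group containing all responses, it is exactly the iteration analyzed by Anonymous (2026).

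The paper makes three contributions:

- **Monotonicity.** Theorem 1 contains the earlier one-step guarantee and removes all four restrictions. The saturation condition disappears once the target is normalized by a median.
- **Optimal tabular rates.** Theorems 2 and 3 give matching upper and lower bounds, with no logarithmic factors. The upper bounds need no critic and no assumption on the trajectory.
- **Global convergence with shared parameters.** Theorem 4 proves almost sure convergence for realizable log-linear policies, with a constant step size and any group size of at least two.

## 2 Related Work

Cross-entropy training toward an unnormalized target goes back to distributional policy gradients (Parshakova et al., 2019; Korbak et al., 2022). Kaddour (2026) and Qu et al. (2026) build targets on the sampled group, and the latter prove improvement of a reward defined on that group. We also use a group-level target, but our guarantee concerns the full RL objective.

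Entropy-regularized policy gradient methods converge linearly with exact gradients (Mei et al., 2020; Cen et al., 2022). The closest monotonicity result under sampling is due to Mei et al. (2022). It treats unregularized tabular natural policy gradient with an exact value baseline, and its rate has a trajectory-dependent constant. For regularized softmax policies, the stochastic rates of Labbi et al. (2026a,b) have constants exponential in the inverse temperature. Labbi et al. (2026a) avoid this by changing the parameterization and the regularizer. These works cover MDPs. In the bandit model of post-training, our total variation bound depends on the temperature only through $C$.

Huang et al. (2026) obtain polynomial guarantees for the unregularized reward of log-linear policies by resetting the reference. We keep the reference fixed, control every sample path, and determine the optimal tabular rate. Our log-linear convergence theorem is asymptotic and does not subsume their bounds.

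Several of our tools are classical. The update is a Bregman projection (Bregman, 1967; Csiszár & Matúš, 2003), used in the spirit of passive-aggressive learning (Crammer et al., 2006). Its tabular form resembles repeated block averaging (Chatterjee et al., 2022; Caputo et al., 2024), although here the averaging is nonlinear and the blocks are drawn from the evolving policy. The upper bound follows the pattern of Nash's (1958) argument, and the lower bound uses Assouad's method (Yu, 1997).

## 3 Preliminary

**Objective.** Prompts $s$ are drawn from a full-support distribution $\mathcal D$ on a finite set. Responses lie in a set $\mathcal A$ of size $K\ge2$. Rewards $r(a,s)\in[0,R]$ are deterministic, and $\pi_{\rm ref}$ has full support. For $\beta>0$, the objective and its maximizer are

$$\mathcal L(\pi)=\mathbb E_{s,\,a\sim\pi}[r]-\beta\,\mathbb D_{\rm KL}(\pi\|\pi_{\rm ref}),\qquad \pi^*(a|s)=\frac{\pi_{\rm ref}(a|s)e^{r(a,s)/\beta}}{Z(s)}.\tag{1}$$

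KL divergences are averaged over prompts, so that $\mathcal L(\pi^*)-\mathcal L(\pi)=\beta\,\mathbb D_{\rm KL}(\pi\|\pi^*)$. We write

$$u=\pi^*/\pi,\qquad C=\max\pi^*/\pi_{\rm ref},\qquad \pi^*_{\min}=\min\pi^*.$$

**Policy Classes.** A log-linear class consists of the policies $\pi_\theta(a|s)\propto\pi_{\rm ref}(a|s)e^{\langle\theta,\phi(s,a)\rangle}$ with $\theta\in\mathbb R^d$. It is *realizable* if $\pi^*=\pi_{\theta^*}$ for some $\theta^*$.

The tabular class contains all full-support policies. Its prompts do not interact, so in tabular statements we fix one prompt and omit it. For convex $f$ on $(0,\infty)$, define

$$D_f(\pi)=\sum_a\pi^*(a)f\Big(\frac{\pi(a)}{\pi^*(a)}\Big).$$

Examples include both KL divergences, $\chi^2(\pi)=\mathbb E_\pi(u-1)^2$, and ${\rm TV}(\pi)=\frac12\mathbb E_\pi|u-1|$.

**Tabular MCPO.** Fix thresholds $-1\le\tau_l<0<\tau_u$ and a step size $\eta>0$. Put

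$$U=1+\tau_u,\qquad \kappa=\eta\min\{|\tau_l|,\tau_u\}.$$

Given a normalizer $\widehat Z>0$, let

$$q(a)=\frac{\pi_{\rm ref}(a)e^{r(a)/\beta}}{\pi(a)},\qquad z(a)=\frac{q(a)}{\widehat Z},\qquad y(a)=\eta\,{\rm clip}\{z(a)-1,\tau_l,\tau_u\}.\tag{2}$$

The iteration analyzed by Anonymous (2026, Equations 29–30) is $\pi^+\propto\pi e^{y}$.

## 4 Motivation: Saturated Weights Stop the Update

MCPO takes $\widehat Z$ to be the exponential of the batch mean of $r/\beta$. With exact on-policy expectations, this is $\exp(\mathbb E_\pi r/\beta)$. For this choice, the non-saturation hypothesis can fail throughout a neighborhood of the optimum.

**Lemma 1.** *Let $\widehat Z=\exp(\mathbb E_\pi r/\beta)$ and $\tau_l>-1$. Suppose that $\mathbb D_{\rm KL}(\pi^*\|\pi_{\rm ref})>-\log(1+\tau_l)$. Then all weights are clipped at $\tau_l$ near $\pi^*$. With step sizes at most $1/U$, tabular MCPO does not converge to $\pi^*$ from any $\pi_0\ne\pi^*$.*

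For the recommended value $\tau_l=-0.28$, Lemma 1 applies once the optimum is $0.33$ nats from the reference. An unconditional convergence theorem therefore needs a different normalizer.

## 5 Group-MCPO

### 5.1 Median-Normalized Target

**Definition.** A *group* is a nonempty set $S$ of distinct responses to one prompt. The *median normalizer* takes $\widehat Z$ to be the smallest median of $q$ under $\pi(\cdot|S)$.

**Properties.** This normalizer uses only the rewards and probabilities of responses in $S$. Some response in $S$ has $z=1$, and $y$ has the sign of $z-1$. Hence $y$ is constant on $S$ only when $\pi(\cdot|S)=\pi^*(\cdot|S)$.

### 5.2 Policy Update

**Definition.** Given a group $S$ at prompt $s$, let $\pi^+$ minimize $\mathbb D_{\rm KL}(\pi\|\pi')$ over $\pi'$ in the policy class, subject to

$$\log\frac{\pi'(a|s)}{\pi(a|s)}-\log\frac{\pi'(b|s)}{\pi(b|s)}\ge y(a)-y(b)\quad\text{for all }a,b\in S\text{ with }q(a)\ge q(b).\tag{3}$$

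In *on-policy* Group-MCPO, each step draws $s\sim\mathcal D$ and then $G\ge2$ independent responses from $\pi_t(\cdot|s)$. The distinct responses form $S$.

**Properties.** For log-linear policies this is a convex program, and it uses no rewards outside $S$. For tabular policies, Appendix A.1 shows that the solution is

$$\pi^+(a)=\frac{\pi(a)e^{y(a)}}{\mathbb E_{\pi(\cdot|S)}[e^y]}\quad(a\in S),\qquad \pi^+(a)=\pi(a)\quad(a\notin S).\tag{4}$$

Thus the update only moves probability within the group. Taking $S=\mathcal A$ recovers tabular MCPO.

### 5.3 Theoretical Analysis

**Monotonic Improvement on Every Group.** Our first result makes no assumption on how the group is chosen. It therefore also covers stale rollouts and offline data.

**Theorem 1.** *Let $0<\eta\le1/U$. Take any current policy in the class, any group $S$, and any normalizer $\widehat Z>0$.*

1. *For tabular policies, $D_f(\pi^+)\le D_f(\pi)$ for every convex $f$. Neither $\max\pi^*/\pi$ nor $\max\pi/\pi^*$ increases.*
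2. *For realizable log-linear policies, $\pi^+$ exists, is unique, and satisfies*
$$\mathcal L(\pi^+)-\mathcal L(\pi)\ge\beta\,\mathbb D_{\rm KL}(\pi\|\pi^+).$$
3. *Unless $y$ is constant on $S$, the objective increases strictly, and in the tabular case $D_f$ decreases strictly for every strictly convex $f$. With the median normalizer, this holds whenever $\pi(\cdot|S)\ne\pi^*(\cdot|S)$.*

*For every $\eta>1/U$, part 1 fails for some two-response instance and normalizer.*

The earlier guarantee is the case $S=\mathcal A$ and $f=-\log$, now with an explicit step size. Part 1 also gives $\pi_t\ge\pi^*/C$ along every trajectory started at $\pi_{\rm ref}$, so tabular coverage cannot collapse.

**Convergence Rates in the Tabular Setting.** With the median normalizer, each improvement can be quantified.

**Theorem 2.** *Run tabular Group-MCPO from $\pi_0=\pi_{\rm ref}$, with the median normalizer and a constant step size $\eta\le1/U$. Let $T\ge1$.*

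1. *If $S=\mathcal A$ at every step, then $\chi^2(\pi_T)\le(C-1)(1-\kappa/4)^T$.*
2. *With on-policy groups and $\lambda=G/(K+G)$,*
$$\mathbb E\,{\rm TV}(\pi_T)\le\frac{640\,C}{\kappa\lambda T},\qquad \mathbb E\,\chi^2(\pi_T)\le(C-1)\Big(1-\frac{\kappa}{320}\min\Big\{\lambda,\frac{G\pi^*_{\min}}C\Big\}\Big)^T.$$
3. *With on-policy groups and $\eta\le1/(2U)$, let $T_\varepsilon$ be the first time that $\mathcal L(\pi^*)-\mathcal L(\pi_t)\le\varepsilon$. The gap stays at most $\varepsilon$ afterward, and, with an absolute implied constant,*
$$\mathbb E\,T_\varepsilon=O\Big(\frac1{\kappa\lambda}\Big(C+\frac{\beta C+R}{\varepsilon}\Big)\Big).$$

For fixed $\kappa$ and $2\le G\le K$, the error after $n=GT$ rollouts is $O(KC/n)$.

Theorem 2 also controls the unregularized reward. Suppose the highest-reward responses have reference mass $1/C_0$. Then $Z\ge e^{\max r/\beta}/C_0$, which gives $C\le C_0$ and $\mathbb E_{\pi^*}r\ge\beta\log Z\ge\max r-\beta\log C_0$. The expected reward of $\pi_T$ is therefore within $\beta\log C_0+O(RKC_0/n)$ of the maximum, however small $\beta$ is.

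**Optimality.** We use the access model in which responses are obtained by sampling the reference policy, called the weak sampling oracle by Foster et al. (2025).

**Theorem 3.** *Let $K\ge3$, $C\ge4$, $n\ge1$ and $\beta>0$. There are a reference policy and a family of rewards with values in $\{0,\beta\log C\}$, all with coverage at most $C$, for which the following holds. Suppose a learner knows the family and $\pi_{\rm ref}$, observes $n$ independent draws from $\pi_{\rm ref}$ with their rewards, and outputs any policy $\hat\pi$. Then for some reward in the family, with probability at least $1/7$,*

$$\min\{{\rm TV}(\hat\pi),\ \mathbb D_{\rm KL}(\hat\pi\|\pi^*)\}\ge10^{-4}\min\{1,KC/n\}.$$

*The same bound holds for every on-policy method that uses $n$ rollouts, starts at $\pi_{\rm ref}$, and never increases $\max\pi_t/\pi^*$ for any reward function.*

The proof shows that tabular Group-MCPO belongs to both classes. For fixed $\kappa$ and $G\le K$, its total variation rate is thus optimal in both. If $R\le\beta C$ and $\varepsilon<10^{-4}\beta$, its cost of $O(\beta KC/\varepsilon)$ rollouts for the RL objective is worst-case optimal as well.

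**Global Convergence Beyond the Tabular Setting.** With shared parameters, an update can lower the probability of a response that was not sampled. The next theorem shows that no response is lost permanently.

**Theorem 4.** *Run on-policy Group-MCPO in a realizable log-linear class from any $\theta_0$, with the median normalizer and a constant step size $\eta\le1/U$. Then $\pi_t\to\pi^*$ almost surely. Moreover, there is a deterministic, problem-dependent $c>0$ such that almost surely*

$$\sup_t\ e^{ct}\big(\mathcal L(\pi^*)-\mathcal L(\pi_t)\big)<\infty.$$

## 6 Conclusion

The clipped MCPO step becomes monotone on every sample path when it is carried out within the sampled group by a cross-entropy projection. A median normalizer prevents stalling. Together, these choices give the optimal tabular rate under reference sampling and global convergence for realizable log-linear policies.

## References

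Anonymous. Efficient policy-space regression via reparameterized optimal targets. Submission to ICLR 2027, 2026.

L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*, 1967.

P. Caputo, M. Quattropani, and F. Sau. Repeated block averages: entropic time and mixing profiles. arXiv:2407.16656, 2024.

S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang. A phase transition for repeated averages. *Annals of Probability*, 2022.

K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *JMLR*, 2006.

I. Csiszár and F. Matúš. Information projections revisited. *IEEE Trans. Inf. Theory*, 2003.

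D. J. Foster, Z. Mhammedi, and D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453, 2025.

A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

J. Kaddour. Target policy optimization. arXiv:2604.06159, 2026.

T. Korbak, H. Elsahar, G. Kruszewski, and M. Dymetman. On reinforcement learning and distribution matching for fine-tuning language models with no catastrophic forgetting. *NeurIPS*, 2022.

S. Labbi, D. Tiapkin, P. Mangold, and E. Moulines. Beyond softmax and entropy: Convergence rates of policy gradients with f-SoftArgmax parameterization & coupled regularization. arXiv:2601.12604, 2026a.

S. Labbi, P. Mangold, D. Tiapkin, and E. Moulines. Refined analysis of entropy-regularized actor-critic. arXiv:2605.24357, 2026b.

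J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

J. Mei, W. Chung, V. Thomas, B. Dai, C. Szepesvári, and D. Schuurmans. The role of baselines in policy gradient optimization. *NeurIPS*, 2022.

J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.*, 1958.

T. Parshakova, J.-M. Andreoli, and M. Dymetman. Distributional reinforcement learning for energy-based sequential models. arXiv preprint, 2019.

Y. Qu et al. Listwise policy optimization: Group-based RLVR as target-projection on the LLM response simplex. arXiv:2605.06139, 2026.

B. Yu. Assouad, Fano, and Le Cam. In *Festschrift for Lucien Le Cam*, 1997.

## A Proofs

Write $p=\pi(\cdot|S)$, $\rho=Z/\widehat Z$, $N=\mathbb E_pe^y$ and $h=e^y/N$. Then $z=\rho u$ and $\mathbb E_ph=1$. We regard $y$ and $h$ as nondecreasing functions of $z$, with $y(1)=0$. Conditional expectation given the past is denoted by $\mathbb E_t$. We repeatedly use

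$$1-e^{-x}\ge\tfrac12\min\{1,x\}\qquad(x\ge0).\tag{5}$$

### A.1 Basic Properties

**Lemma 2.** *If $\eta\le1/U$, then $\log z-y(z)$ is strictly increasing and*

$$\tfrac\kappa2\min\{1,|\log z|\}\le|y(z)|\le1.$$

*If $\eta\le1/(2U)$, then also $|y(z)|\le\frac12|\log z|$.*

*Proof.* As a function of $\log z$, the weight $y$ has slope $\eta z<\eta U$ on $1+\tau_l<z<U$, and slope zero outside this interval. This gives the monotonicity and the last claim. Also, $|y|\le\eta U\le1$. For $z\ge1$ we have $y\ge\eta\min\{\log z,\tau_u\}$. For $z<1$ we have $|y|\ge\kappa(1-z)$, and Equation 5 applies. □

**Lemma 3.** *Let $X$ be a finitely supported random variable with median $m$, and let $F,H$ be nondecreasing. Put $\xi(x)=(F(x)-F(m))(H(x)-H(m))$. Then*

$${\rm Cov}(F(X),H(X))\ge\tfrac12\mathbb E\,\xi(X)\ge0.$$

*Proof.* We refine the usual proof of Chebyshev's association inequality. For an independent copy $X'$, the covariance equals $\frac12\mathbb E[(F(X)-F(X'))(H(X)-H(X'))]$. The product is always nonnegative. On the event $E=\{(X-m)(X'-m)\le0\}$, it is at least $\xi(X)+\xi(X')$. The covariance is therefore at least $\mathbb E[\xi(X)\mathbf 1_E]$, and $\Pr(E\mid X)\ge\frac12$. □

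**Proof of Equation 4.** The policy $\pi^+$ in Equation 4 satisfies Equation 3. For any feasible $\pi'$, the function $g=\log(\pi'/\pi^+)$ is nondecreasing in $z$ on $S$. By Lemma 3,

$$\mathbb D_{\rm KL}(\pi\|\pi')-\mathbb D_{\rm KL}(\pi\|\pi^+)=-\mathbb E_\pi g=\mathbb D_{\rm KL}(\pi^+\|\pi')+\pi(S)\,{\rm Cov}_p(h,g)\ge\mathbb D_{\rm KL}(\pi^+\|\pi').$$

So $\pi^+$ is the unique minimizer, for every $\eta>0$. □

**Proof of Lemma 1.** Equation 1 gives $\log Z=\mathbb E_{\pi^*}r/\beta-\mathbb D_{\rm KL}(\pi^*\|\pi_{\rm ref})$. At $\pi=\pi^*$, every response therefore has

$$z=e^{-\mathbb D_{\rm KL}(\pi^*\|\pi_{\rm ref})}<1+\tau_l.$$

By continuity, all weights are clipped at $\tau_l$ in a neighborhood of $\pi^*$, and every policy there is a fixed point. A trajectory converging to $\pi^*$ must thus reach it in finitely many steps. But $\pi^*/\pi^+\propto ze^{-y(z)}$, which is strictly increasing in $z$ by Lemma 2. A nonconstant ratio $u$ therefore stays nonconstant. □

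### A.2 Monotonic Improvement

**Proof of Theorem 1.** *Part 1.* Let $v=\pi/\pi^*$ and $v^+=\pi^+/\pi^*$. On $S$ we have $v^+=vh=\rho/(Nze^{-y})$, which is decreasing in $z$ by Lemma 2. Let $f'$ be the right derivative of $f$. Convexity and Lemma 3 give

$$D_f(\pi)-D_f(\pi^+)\ge\sum_{a\in S}\pi^*f'(v^+)(v-v^+)=\pi(S)\,{\rm Cov}_p\big(-f'(v^+),h\big)\ge0.\tag{6}$$

A response with the largest $z$ in $S$ minimizes both $v$ and $v^+$ on $S$, and it has $h\ge1$. Hence $\min v^+\ge\min v$. The same argument at the smallest $z$ gives $\max v^+\le\max v$.

*Part 2.* After discarding directions that do not affect the policy, we may assume that the differences $\phi(s,a)-\phi(s,b)$ span $\mathbb R^d$. Let $\mu(\pi)=\mathbb E_{s,\,a\sim\pi}\phi(s,a)$. The map $\theta\mapsto\mathbb D_{\rm KL}(\pi\|\pi_\theta)$ is strictly convex, with gradient $\mu(\pi_\theta)-\mu(\pi)$. It is coercive, because the smallest response probability tends to zero as $\|\theta\|\to\infty$.

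Equation 3 defines a polyhedron. This polyhedron contains $\theta^*$, since Lemma 2 gives $y(a)-y(b)\le\log(u(a)/u(b))$ whenever $q(a)\ge q(b)$. So a unique minimizer $\theta^+$ exists. Expanding the divergences gives the three-point identity

$$\mathbb D_{\rm KL}(\pi\|\pi^*)-\mathbb D_{\rm KL}(\pi^+\|\pi^*)=\mathbb D_{\rm KL}(\pi\|\pi^+)+\langle\mu(\pi^+)-\mu(\pi),\theta^*-\theta^+\rangle.$$

The inner product is nonnegative by first-order optimality. Multiplying by $\beta$ proves the claim.

*Part 3.* If $y$ is not constant on $S$, then $\pi$ violates Equation 3, so $\pi^+\ne\pi$. The lower bound in part 2 is then positive. For strictly convex $f$, the first inequality in Equation 6 is strict. The claim about the median follows from Section 5.1.

*Sharpness.* Let $\eta>1/U$ and choose $\max\{1,1/\eta\}<z_1<z_2<U$. Take $S=\mathcal A=\{1,2\}$ and

$$\pi=(\alpha,1-\alpha),\qquad \rho=\alpha z_1+(1-\alpha)z_2,\qquad \pi^*(i)=\pi(i)z_i/\rho,\qquad\widehat Z=Z/\rho.$$

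As $\alpha\to0$, we have $M=\max u\to1$, whereas

$$\frac{\pi^*(1)}{\pi^+(1)}\to\frac{z_1e^{-\eta z_1}}{z_2e^{-\eta z_2}}>1.$$

For small $\alpha$, the maximal ratio therefore increases. The convex function $f(v)=(1/M-v)_+$ then has $D_f(\pi)=0<D_f(\pi^+)$. □

### A.3 Tabular Rates

For $g:\mathcal A\to\mathbb R$, define the weighted variation within a group by

$$W_g(S)=\min_c\sum_{a\in S}\pi(a)(g(a)-c)^2.$$

Lemma 4 bounds the gain of one update by this quantity. Lemma 5 bounds its expectation under sampling.

**Lemma 4.** *Use the median normalizer. If $\eta\le1/U$, then*

$$\chi^2(\pi)-\chi^2(\pi^+)\ge\tfrac\kappa4W_u(S).$$

*If $\eta\le1/(2U)$ and $g=\sqrt{\max\{1,-\log u\}}-1$, then*

$$\mathbb D_{\rm KL}(\pi\|\pi^*)-\mathbb D_{\rm KL}(\pi^+\|\pi^*)\ge\tfrac\kappa{16}W_g(S).$$

*Proof.* The number $1$ is a median of $z$ under $p$. Since $\mathbb E_ph=1$,

$$\chi^2(\pi)-\chi^2(\pi^+)=\sum_{a\in S}\pi\,\frac{u^2}{h}(h-1)=\frac{\pi(S)}{\rho^2}{\rm Cov}_p(z^2e^{-y},e^y).$$

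Both functions in the covariance are nondecreasing in $z$. We apply Lemma 3 with $\xi(z)=(z^2e^{-y}-1)(e^y-1)$.

- For $z\ge1$, Lemma 2 gives $ze^{-y}\ge1$, so $z^2e^{-y}-1\ge(z-1)ze^{-y}$. Also $zy\ge\kappa(z-1)$. By Equation 5, $\xi\ge(z-1)z(1-e^{-y})\ge\frac\kappa2(z-1)^2$.
- For $z<1$, we have $ze^{-y}\le1$, so $1-z^2e^{-y}\ge1-z$. Also $1-e^y\ge|y|/2\ge\frac\kappa2(1-z)$. Again $\xi\ge\frac\kappa2(z-1)^2$.

The decrease is thus at least $\frac\kappa4\sum_{S}\pi(u-1/\rho)^2\ge\frac\kappa4W_u(S)$.

For the second claim, Equation 6 with $f(v)=v\log v$ bounds the decrease below by $\pi(S)\,{\rm Cov}_p(x-y,h)$, where $x=\log z$. Lemma 2 gives $|x-y|\ge|x|/2$. Since $\eta(\tau_u-\tau_l)\le\frac12$,

$$|h(z)-h(1)|\ge e^{-\eta(\tau_u-\tau_l)}|y|\ge\tfrac\kappa4\min\{1,|x|\}.$$

By Lemma 3, the decrease is at least $\frac\kappa{16}\sum_S\pi\min\{|x|,x^2\}$. Changing $t$ by $x$ changes $\sqrt{\max\{1,t\}}$ by at most $\min\{\sqrt{|x|},|x|\}$. Hence $\min\{|x|,x^2\}\ge(g-c)^2$, where $c$ is the value of $g$ at $u=1/\rho$. □

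**Lemma 5.** *Let $S$ be the set of distinct responses among $G\ge2$ independent draws from $\pi$. For every $g$,*

$$\mathbb E\,W_g(S)\ge\frac\lambda{80}\Big(\min_c\mathbb E_\pi|g-c|\Big)^2,\qquad \mathbb E\,W_g(S)\ge\frac{\min\{\lambda,G\min_a\pi(a)\}}{80}{\rm Var}_\pi(g).$$

*Proof.* Put $\gamma=1/(K+G)$. Split each response $a$ into $\lceil\pi(a)/\gamma\rceil$ cells of equal mass. A cell $i$ of response $a$ has value $g_i=g(a)$ and mass

$$\tfrac12\min\{\pi(a),\gamma\}\le m_i\le\gamma.$$

There are at most $K+1/\gamma\le2/\gamma$ cells, so $\sum_im_i^2\ge\gamma/2$.

Generate the responses by drawing cells, and let $J$ be the set of cells drawn. Its total mass $m(J)$ is at most $G\gamma$. Therefore

$$W_g(S)\ge\min_c\sum_{i\in J}m_i(g_i-c)^2=\frac{\sum_{i,j\in J}m_im_j(g_i-g_j)^2}{2m(J)}\ge\frac{\sum_{i,j\in J}m_im_j(g_i-g_j)^2}{2G\gamma}.$$

For $k\le G$ we have $km_i\le1$. By Equation 5, cell $i$ appears in $k$ draws with probability at least $km_i/2$. Splitting the draws into two halves gives, for $i\ne j$,

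$$\Pr(i,j\in J)\ge\tfrac14\lfloor G/2\rfloor\lceil G/2\rceil m_im_j\ge G^2m_im_j/20.$$

It follows that

$$\mathbb E\,W_g(S)\ge\frac G{40\gamma}\sum_{i,j}m_i^2m_j^2(g_i-g_j)^2=\frac{G\sum_jm_j^2}{20\gamma}\min_c\sum_im_i^2(g_i-c)^2\ge\frac G{40}\min_c\sum_im_i^2(g_i-c)^2.$$

By Cauchy–Schwarz, the last sum is at least $\frac\gamma2(\mathbb E_\pi|g-c|)^2$. It is also at least $(\min_im_i){\rm Var}_\pi(g)$. Since $G\gamma=\lambda$, both claims follow. □

**Proof of Theorem 2.** *Part 1.* We have $W_u(\mathcal A)=\chi^2(\pi)$ and $\chi^2(\pi_0)\le C-1$. Apply Lemma 4 at each step.

*Part 2.* Write $\chi_t^2=\chi^2(\pi_t)$, ${\rm TV}_t={\rm TV}(\pi_t)$ and $b=\kappa\lambda/320$. Since $\mathbb E_\pi u=1$, every $c$ satisfies

$$2\,{\rm TV}(\pi)\le\mathbb E_\pi|u-c|+|c-1|\le2\,\mathbb E_\pi|u-c|.$$

Lemmas 4 and 5 now give

$$\mathbb E_t[\chi_t^2-\chi_{t+1}^2]\ge b\,{\rm TV}_t^2.\tag{7}$$

By Theorem 1, $u\le C$ at all times. Splitting at $u=1$ gives $\chi_t^2\le(C-1){\rm TV}_t+{\rm TV}_t=C\,{\rm TV}_t$. By Jensen's inequality, $x_t=\mathbb E\chi_t^2$ satisfies $x_{t+1}\le x_t-bx_t^2/C^2$. Thus $1/x_t$ grows by at least $b/C^2$ per step while it is finite, and $x_t\le C^2/(bt)$.

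Let $k=\lceil T/2\rceil$ and sum Equation 7 over $t=k,\dots,T$. Because ${\rm TV}_t$ is nonincreasing on every sample path,

$$\frac{bT}2\,\mathbb E\,{\rm TV}_T^2\le x_k\le\frac{2C^2}{bT},\qquad\text{so}\qquad \mathbb E\,{\rm TV}_T^2\le\Big(\frac{2C}{bT}\Big)^2.\tag{8}$$

This proves the first bound. The second follows from Lemma 4, the variance bound in Lemma 5, and $\pi_t\ge\pi^*/C$.

*Part 3.* Put $Y_t=\mathbb D_{\rm KL}(\pi_t\|\pi^*)$, $\delta=\varepsilon/\beta$ and $\Lambda=R/\beta$. Theorem 1 shows that $Y_t$ is nonincreasing and that $\ell=\log(\pi_t/\pi^*)\le\Lambda$.

Let $\sigma$ be the first time that ${\rm TV}_t\le\alpha$, where $\alpha=\min\{1,\delta\}/4$. With $B=2C/(b\alpha)$, Equation 8 gives $\Pr(\sigma>T)\le\min\{1,B^2/T^2\}$. Hence

$$\mathbb E\sigma\le1+2B=O\big(C(1+1/\delta)/b\big).\tag{9}$$

Take $g$ as in Lemma 4. Equation 5 gives $\mathbb E_{\pi_t}\min\{\ell_+,1\}\le2\,\mathbb E_{\pi_t}(1-u)_+=2\,{\rm TV}_t$. Moreover, $(\ell-1)_+=g(g+2)\le2\sqrt{1+\Lambda}\,g$. Therefore

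$$Y_t\le2\,{\rm TV}_t+2\sqrt{1+\Lambda}\,\mathbb E_{\pi_t}g,\qquad \pi_t(g>0)\le2\,{\rm TV}_t.$$

Suppose that $t\ge\sigma$ and $Y_t>\delta$. Then zero is a median of $g$, so

$$\min_c\mathbb E_{\pi_t}|g-c|=\mathbb E_{\pi_t}g\ge\frac{Y_t}{4\sqrt{1+\Lambda}}.$$

Lemmas 4 and 5 yield $\mathbb E_t[Y_t-Y_{t+1}]\ge b'Y_t^2$, where $b'=b/(64(1+\Lambda))$.

The function $\Phi(x)=\int_0^x\max\{w,\delta\}^{-2}dw$ is increasing, concave and at most $2/\delta$. By concavity, $\mathbb E_t[\Phi(Y_t)-\Phi(Y_{t+1})]\ge b'$ whenever $\sigma\le t<T_\varepsilon$. At all other times this difference is nonnegative. Summing over $t$ gives $\mathbb E(T_\varepsilon-\sigma)_+\le2/(b'\delta)$. Adding Equation 9 and using $C\ge1$ completes the proof. □

### A.4 Lower Bound

**Proof of Theorem 3.** Let $k=\lfloor(K-1)/2\rfloor\ge K/4$ and $\gamma=\min\{1/(4n),1/(2kC)\}$. Create $k$ pairs of responses $(j,\pm)$, each response having reference mass $\gamma$. Spread the remaining mass evenly over the other responses.

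For $\omega\in\{\pm\}^k$, give reward $\beta\log C$ to each $(j,\omega_j)$ and zero to all other responses. Then $Z=1+k\gamma(C-1)\in[1,3/2]$, and the coverage is at most $C$. The two possible values of $\sqrt{\pi^*(j,+)}$ differ by $\Delta$, where

$$\Delta^2=\gamma(\sqrt C-1)^2/Z\ge C\gamma/6.$$

Draw $\omega$ uniformly. Let $M$ count the indices $j$ with $|\sqrt{\hat\pi(j,+)}-\sqrt{\pi^*(j,+)}|\ge\Delta/2$. Pair $j$ is unobserved with probability $(1-2\gamma)^n\ge\frac12$. In that case $\omega_j$ is uniform given the data, and $j$ is counted with conditional probability at least $\frac12$. Thus $\mathbb EM\ge k/4$.

Since $M\le k$, we get $\Pr(M\ge k/8)\ge1/7$, and this also holds for some fixed $\omega$. On that event,

$$H^2:=\sum_a\big(\sqrt{\hat\pi(a)}-\sqrt{\pi^*(a)}\big)^2\ge\frac{kC\gamma}{192}\ge\frac{\min\{1,KC/n\}}{3072}.$$

The first claim follows from $H^2\le2\,{\rm TV}(\hat\pi)$ and $H^2\le\mathbb D_{\rm KL}(\hat\pi\|\pi^*)$.

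Now take an on-policy method as in the statement, and let $a$ be a response it has not yet observed. Its history is equally likely under the reward function modified to have $r(a)=0$. For that reward, $a$ maximizes $\pi_{\rm ref}/\pi^*$. Monotonicity therefore forces $\pi_t(a)\le\pi_{\rm ref}(a)$.

Each rollout can now be simulated with one reference draw. Draw $a\sim\pi_{\rm ref}$. If the method has not observed $a$, return it with probability $\pi_t(a)/\pi_{\rm ref}(a)$. In all other cases, return a draw from $\pi_t$ conditioned on the observed responses, whose rewards are known. The returned response has law $\pi_t$, so the first claim applies. By Theorem 1, this simulation also covers Group-MCPO. □

### A.5 Log-Linear Convergence

**Proof of Theorem 4.** Write $Y_t=\mathbb D_{\rm KL}(\pi_t\|\pi^*)$ and $\mu_t=\mu(\pi_t)$. Define

$$D_t(s,a,b)=\log\frac{u_t(a|s)}{u_t(b|s)}=\langle\theta^*-\theta_t,\phi(s,a)-\phi(s,b)\rangle,$$

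$$\mathcal E_t=\sum_{s,a,b}\big(\pi_t(a|s)\pi_t(b|s)\big)^{G+1}\min\{1,D_t(s,a,b)^2\}.$$

*Step 1: the pairwise errors are summable.* Fix $s$ and $a\ne b$ with $D=D_t(s,a,b)\ge0$. With probability at least $\mathcal D(s)(\pi_t(a|s)\pi_t(b|s))^G$, the prompt is $s$ and the group is $\{a,b\}$. One of the two responses then has $z=1$, so Lemma 2 gives $y(a)-y(b)\ge\frac\kappa2\min\{1,D\}$.

By Equation 3, the function $x=\log(\pi_{t+1}/\pi_t)$ has absolute value at least $\frac\kappa4\min\{1,D\}$ at $a$ or at $b$. Furthermore,

$$\mathbb D_{\rm KL}(\pi_t\|\pi_{t+1})=\mathbb E_{s,\pi_t}[e^x-1-x],\qquad e^x-1-x\ge\tfrac13\min\{1,x^2\}.$$

Theorem 1 therefore gives a deterministic $c_1>0$ such that

$$\mathbb E_t[Y_t-Y_{t+1}]\ge c_1\mathcal E_t.\tag{10}$$

In particular, $\sum_t\mathcal E_t<\infty$ almost surely.

*Step 2: the policies converge.* Let $\bar\pi$ be a limit point, with support $I_s$ at prompt $s$. Since $\mathcal E_t\to0$, the distribution $\bar\pi(\cdot|s)$ equals $\pi^*(\cdot|s)$ conditioned on $I_s$. There are finitely many such policies. Also, $\sum_t\mathbb D_{\rm KL}(\pi_t\|\pi_{t+1})\le Y_0$, so $\pi_{t+1}-\pi_t\to0$ by Pinsker's inequality. Hence $\pi_t$ converges to one such $\bar\pi$, and $D_t(s,a,b)\to0$ for $a,b\in I_s$.

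*Step 3: the mass outside the limiting support is summable.* Let $m_{s,t}=\pi_t(\mathcal A\setminus I_s|s)$. Let $Q_{s,t}$ be the KL divergence of $\pi_t(\cdot|s)$ from $\pi^*(\cdot|s)$ after both are conditioned on $I_s$. Hoeffding's lemma gives

$$Q_{s,t}\le\tfrac18\max_{a,b\in I_s}D_t(s,a,b)^2.\tag{11}$$

The probabilities on $I_s$ stay bounded away from zero, so Step 1 implies $\sum_tQ_{s,t}<\infty$.

Splitting the KL divergence over $I_s$ and its complement gives, with $0\log0=0$,

$$Y_t\le\mathbb E_s\Big[Q_{s,t}-\log\pi^*(I_s|s)+m_{s,t}\log\frac{m_{s,t}}{\pi^*_{\min}}\Big].$$

By monotonicity, $Y_t$ is at least its limit $-\mathbb E_s\log\pi^*(I_s|s)$. For large $t$, every $m_{s,t}$ is at most $\pi^*_{\min}/e$, and then $\mathbb E_sm_{s,t}\le\mathbb E_sQ_{s,t}$. Thus $\sum_tm_{s,t}<\infty$ for every $s$.

*Step 4: the limiting support is full.* Apply the conditional Borel–Cantelli lemma to each of the finitely many pairs $(s,a)$. Almost surely, every pair with $\sum_t\pi_t(a|s)<\infty$ is sampled only finitely often. So after some time $t_0$, each group lies inside the corresponding $I_s$.

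Let $V$ be the span of the vectors $\phi(s,a)-\phi(s,b)$ over all $s$ and all $a,b\in I_s$. The KKT conditions for the linear constraints in Equation 3 show that $\mu_{t+1}-\mu_t\in V$ for $t\ge t_0$. The vectors $\mu_t$ are bounded. By Step 2, the orthogonal projections of $\theta_t$ onto $V$ are also bounded. Hence

$$\mathbb D_{\rm KL}(\pi_{t_0}\|\pi_t)+\mathbb D_{\rm KL}(\pi_t\|\pi_{t_0})=\langle\mu_t-\mu_{t_0},\theta_t-\theta_{t_0}\rangle$$

is bounded in $t$. Since $\pi_{t_0}$ has full support, no probability $\pi_t(a|s)$ can tend to zero. Therefore $I_s=\mathcal A$ for all $s$, and $\bar\pi=\pi^*$.

*Step 5: the rate.* Choose $\delta_0>0$ so that $Y_t\le\delta_0$ implies $\pi_t\ge\pi^*/2$ and $\max|D_t|\le1$. On this sublevel set, Equation 11 with $I_s=\mathcal A$ bounds $Y_t$ by a deterministic multiple of $\mathcal E_t$. Equation 10 then gives $\mathbb E_tY_{t+1}\le e^{-c}Y_t$ for some deterministic $c>0$.

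The iterates enter this set at an almost surely finite stopping time $\sigma$, and by Theorem 1 they never leave it. Thus $e^{ck}Y_{\sigma+k}$ is a nonnegative supermartingale, and it is almost surely bounded. □

## B Limitation

As in the original MCPO analysis, rewards are deterministic and the update idealizes neural training. We ran no experiments and make no claim about the AdamW implementation. The log-linear projection requires feature expectations under the model, which may be costly to compute.

Theorem 3 concerns the two stated access models. A learner allowed to enumerate all responses can find $\pi^*$ with $K$ reward queries. Finally, we do not prove a finite-time log-linear bound that is polynomial in $d$ and $C$, and we do not know whether Group-MCPO admits one.
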